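# Individual Noise Can Destroy Uniqueness for the Master Equations of Two Competing Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Huang and Laurière described the feedback Nash equilibria between two large coalitions by a closed system of master equations, or by the associated Bellman system. We ask whether this system determines the equilibrium, within the class of solutions with bounded derivatives of all orders. We study one explicit linear-quadratic game. It has scalar states, linear terminal costs and smooth time-dependent control coefficients, under which the coalitions alternate infinitely often near the terminal time. Without noise, the Bellman system has exactly one solution in this class. With individual noise of any positive intensity, and on any horizon, it has a continuum of them. Their costs fill a small square, in which both coalitions do strictly better than in the affine equilibrium. The corresponding noisy games with finitely many agents have no such solutions.

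## 1 Introduction

### 1.1 General introduction

When many similar agents interact, it is convenient to replace them by their distribution. Competing agents lead to a mean field game, and cooperating agents to a mean field type control problem. In both theories, the feedback to be used at an arbitrary distribution is given by a master equation [7, 8]. For mean field games, sufficiently regular solutions of this equation are unique, with no monotonicity assumption [4, 9]. Noise is usually an ally, and a common noise can even restore the uniqueness of equilibria [13].

With two populations, the agents may cooperate inside each group while the groups compete. Bensoussan, Huang and Laurière [2] call this *Nash mean field type control* (NMFC). They observe that its adjoint equations do not close along the equilibrium flow. They then derive formally a closed system of four master equations, satisfied by the derivatives of two value functions. Fujii [14] later gave conditions for the existence of equilibria in a probabilistic formulation. A natural improvement of [2] would be a theorem stating that a smooth solution of the closed system is unique, at least for a short horizon and a nondegenerate diffusion.

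We show that there is no such general theorem, and that the diffusion itself can be the obstruction. For a single game, whose coefficients do not depend on the noise intensity $\nu$, we prove the following.

(1) If $\nu=0$, the Bellman system has exactly one solution with bounded derivatives of all orders.

(2) If $\nu>0$, it has a continuum of such solutions. Each yields a Nash equilibrium from every initial time and distribution.

Several related facts are known for differential games in finite dimension. Papavassilopoulos and Cruz [16] proved uniqueness for analytic data and strategies. Multiple equilibria can come from the information structure [1], from an infinite horizon [17], or from irregular terminal payoffs [18]. Bressan and Shen [6] showed that the Hamilton–Jacobi system for feedback equilibria is generically ill posed. Métivier [15] constructed analytic nonlinear Cauchy problems with several smooth solutions. In repeated games, Bernheim and Dasgupta [3] sustained cooperation through infinitely many stages of vanishing weight, using strategies that depend on the history.

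To the best of our knowledge, it was not known that individual noise can turn uniqueness into non-uniqueness for a master system. By (1), our example is not a finite-dimensional game written in terms of the means. Its solutions involve arbitrarily high Fourier modes of the distributions.

The proof of (1) is a weighted estimate of Carleman type. The proof of (2) uses a cascade in which the interaction of high frequencies creates lower ones. This idea comes from dispersive and fluid equations; see Christ [11], Bourgain and Pavlović [5], Coiculescu and Palasek [12], and Cheskidov, Dai and Palasek [10]. Here the alternation of the players amplifies each frequency before it interacts, which keeps the whole cascade infinitely smooth.

### 1.2 Mathematical framework

The state is a pair $m=(m_1,m_2)$ of probability measures on $\mathbb R$ with finite second moments. We write $\overline m_j$ for the mean of $m_j$, and $j'=3-j$. For a function $F(m)$, we denote by $D_jF(m,x)=\partial_x\partial_{m_j}F(m)(x)$ the gradient of its functional derivative. We set

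$$
X_jF=\int D_jF\,dm_j,\qquad 
\mathcal AF=\nu\sum_{j=1}^2\int\partial_xD_jF\,dm_j,\qquad
\mathcal Q_j(F,G)=\int D_jF\,D_jG\,dm_j .
$$

Thus $X_j$ differentiates along translations of $m_j$, and $\mathcal A$ along the heat flow.

A continuous function $F(t,m)$ is called **smooth** if all its derivatives of positive order exist and are bounded and continuous. These derivatives are obtained by iterating $\partial_t$, $D_1$, $D_2$ and differentiation in the space variables so created. We use the standard chain rules for such functions [8, Chapter 5].

The game and the two theorems are presented in Section 2. Section 3 treats the case $\nu=0$, and Section 4 the case $\nu>0$. In Section 5 we compare with restricted controls and finite populations.

## 2 A Nash Mean Field Type Control Problem with Alternating Moves

### 2.1 Definition of the problem

Fix $T>0$ and $\chi\in C_c^\infty((1,2))$ with $\int\chi^2=1$. Let $s=T-t$ be the remaining time, let $s_q=2^{-q^2}$, and put

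$$
B_i(T-s)=\sum_{q\ge1,\ q\equiv i\ (\mathrm{mod}\ 2)}s_q^{\,q}\,\chi(s/s_q),\qquad b_i(s)=B_i(T-s)^2 .
$$

These functions are $C^\infty$ on $[0,T]$. The intervals $[s_q,2s_q]$ are disjoint. We call $[s_q,2s_q]$ *turn $q$*, and we say that player $i\equiv q$ is *active* in it. Note that $q$ decreases as $s$ increases. The strength of turn $q$ is

$$
\beta_q=\int_{s_q}^{2s_q}b_i\,ds=s_q^{2q+1}.
$$

Feedbacks $v_i(t,x,m)$ are assumed to be measurable, and Lipschitz with linear growth in $(x,m)$, uniformly in $t$.

**Problem 2.1 (NMFC).** *Given $\nu\ge0$ and $m(0)=m^0$, find a Nash equilibrium for the costs*

$$
J_i(v_1,v_2)=\frac12\int_0^T\!\!\int v_i(t,x,m(t))^2\,m_i(t,dx)\,dt+\overline m_{i'}(T),
$$

*where $\partial_tm_i-\nu\partial_x^2m_i+\partial_x(B_iv_im_i)=0$ for $i=1,2$.*

Each coalition pays for its own effort and benefits only from the displacement of the other.

### 2.2 Bellman system

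For this problem, the Bellman system of [2, Section 3.5] reads

$$
\partial_tV_i+\mathcal AV_i-\tfrac12B_i^2\mathcal Q_i(V_i,V_i)-B_{i'}^2\mathcal Q_{i'}(V_i,V_{i'})=0,\qquad V_i(T,m)=\overline m_{i'} .
\tag{2.1}
$$

The unknowns of the four master equations are the derivatives $\partial_{m_j}V_i$.

Let $V$ be a smooth solution and $\hat v_i=-B_iD_iV_i$. If player $i$ uses $v_i$ against $\hat v_{i'}$, the chain rule shows that its cost is

$$
V_i(0,m^0)+\frac12\int_0^T\!\!\int(v_i-\hat v_i)^2\,dm_i(t)\,dt .
$$

Hence $\hat v$ solves Problem 2.1, with costs $V_i(0,m^0)$. The same holds from any other initial time and distribution.

One solution is $V_i^0=\overline m_{i'}$, for which $\hat v=0$.

**Theorem 2.2.** *If $\nu=0$, then $V^0$ is the only smooth solution of (2.1).*

**Theorem 2.3.** *Let $\nu>0$ and $T>0$. There is $\gamma>0$ such that, for every $m^0$ and every $(\gamma_1,\gamma_2)\in[2\gamma,3\gamma]^2$, system (2.1) has a smooth solution satisfying, for $i=1,2$,*

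$$
V_i(0,m^0)=V_i^0(m^0)-\gamma_i,\qquad V_i(0,m)<V_i^0(m)\quad\text{for all }m .
$$

**Remark 2.4.** The constant $\gamma$ is very small and depends on $\nu$, $T$ and $\chi$. The alternation of the players is used throughout. We make no claim for constant $B_i$, or for the quadratic terminal costs of [2, Section 5.3].

In the proofs we work with $W(s,m)=V(T-s,m)-V^0(m)$, so that $W(0)=0$. During a turn of player $i$,

$$
\begin{aligned}
(\partial_s-\mathcal A)W_i&=-\tfrac12b_i\mathcal Q_i(W_i,W_i),\\
(\partial_s-\mathcal A)W_{i'}+b_iX_iW_i&=-b_i\mathcal Q_i(W_{i'},W_i).
\end{aligned}
\tag{2.2}
$$

Between turns, $(\partial_s-\mathcal A)W=0$. We abbreviate the whole system as $\mathcal LW=\mathcal B(W,W)$, where $\mathcal L$ is the linear left-hand side and $\mathcal B$ the bilinear right-hand side. From now on, words such as "start" and "end" refer to increasing $s$.

## 3 The Game without Noise

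### 3.1 A recurrence between turns

Let $\nu=0$ and let $V$ be a smooth solution. Fix $N$ and restrict $W$ to pairs of empirical measures with $N$ atoms each. We obtain a bounded function on $[0,T]\times\mathbb R^{2N}$ with bounded derivatives of all orders. It solves (2.2) with $\mathcal A=0$ and

$$
X_j=\sum_{l=1}^N\partial_{x_{j,l}},\qquad \mathcal Q_j(F,G)=N\sum_{l=1}^N\partial_{x_{j,l}}F\,\partial_{x_{j,l}}G .
\tag{3.1}
$$

Empirical measures are dense, so it suffices to show that this restriction vanishes. In this section $\|\cdot\|$ is the supremum norm, constants may depend on $N$ and $V$, and player indices are read modulo 2.

For large $q$, let $u_q=W_q(s_q)$ be the function of the active player at the start of turn $q$. Let $\varepsilon_q=\max(\|u_q\|,\|u_{q+1}\|)$, which tends to zero. We claim that

$$
u_{q-1}=u_{q+1}-\beta_qX_qu_q+\beta_qf_q,\qquad \|f_q\|_{C^3}\le C\varepsilon_q^{3/2}.
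\tag{3.2}
$$

Both equations in (2.2) are transport equations with bounded Lipschitz drifts, and the first has no source. Therefore the supremum norm of the active player's function does not increase during a turn. Interpolation with the $C^{50}$ bound gives $\|W_j(s)\|_{C^5}\le C\|W_j(s)\|^{0.9}$. It follows that during turn $q$,

$$
\|W_q(s)\|\le\varepsilon_q,\qquad \|W_{q+1}(s)\|\le C\varepsilon_q^{0.9},\qquad \|W(s)\|_{C^5}\le C\varepsilon_q^{0.81}.
$$

The last bound also holds for $W_{q+1}$ during turn $q+1$.

Now integrate the equation for $W_{q+1}$ over turns $q+1$ and $q$. In the linear term, replace $W_q(s)$ by $u_q$ plus the integral of its time derivative. This gives (3.2), because all remaining terms are quadratic and $\beta_{q+1}\le\beta_q$.

### 3.2 A weighted estimate

For $\lambda\ge1$, define $\Gamma_q=\prod_{p>q}\max(1,\lambda\beta_p)$. This weight is finite and nonincreasing in $q$.

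**Lemma 3.1.** *There is a constant $C$, independent of $\lambda$ and of the large integer $Q$, such that*

$$
\sup_{q\ge Q}\frac{\|u_q\|}{\Gamma_q}\le C\mathcal S,\qquad\text{where}\quad
\mathcal S=\sup_{q>Q}\frac{\|f_q\|_{C^3}}{\Gamma_q}+\frac{\|u_Q\|_{C^3}}{\Gamma_Q}.
$$

*Proof.* Choose linear coordinates in which $X_1,X_2$ are the first two partial derivatives. Let $\xi_1,\xi_2$ be the dual variables; the other coordinates are parameters. Fix $\varphi\in C_c^\infty((-2,2))$ equal to 1 on $[-1,1]$. We decompose the identity by the Fourier multipliers

$$
\varphi(\xi_1/R)\varphi(\xi_2/R)-\varphi(2\xi_1/R)\varphi(2\xi_2/R),\qquad R=1,2,4,\dots,
$$

omitting the second term when $R=1$. We split each of them further, for $j=1,2$, by the factors $\varphi(\xi_j/A_j)-\varphi(2\xi_j/A_j)$. Here $A_j\in[1/R,2R]$ is dyadic, and the second term is omitted when $A_j=1/R$.

For each $R$ this gives $O(\log^2(2R))$ operators $\Pi$, with $\|\Pi f\|\le CR^{-3}\|f\|_{C^3}$. Bernstein's inequalities provide $C_1\ge1$ such that

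$$
\|X_j\Pi u\|\le C_1A_j\|\Pi u\|,\qquad\text{and}\qquad A_j\|\Pi u\|\le C_1\|X_j\Pi u\|\quad\text{if }A_j>1/R .
$$

The second inequality applies to both indices when $A_1A_2>2$.

Fix $\Pi$ and put

$$
y_q=A_q^{1/2}\|\Pi u_q\|/\Gamma_q,\qquad \kappa_q=(A_1A_2)^{1/2}\min(\beta_q,1/\lambda),\qquad \sigma=CR^{-5/2}\mathcal S .
$$

For a suitable $C$ we have $y_Q\le\sigma$. Apply $\Pi$ to (3.2) and multiply by $A_{q-1}^{1/2}/\Gamma_{q-1}$. For $q>Q$ we get

$$
y_{q-1}\le y_{q+1}+C_1\kappa_qy_q+\beta_q\sigma,
\tag{3.3}
$$

$$
\kappa_qy_q\le C_1(y_{q-1}+y_{q+1}+\sigma)\qquad\text{if }A_1A_2>2 .
\tag{3.4}
$$

The sequence $\kappa_q$ is nonincreasing and tends to zero. Let $q_*$ be the largest $q>Q$ with $\kappa_q\ge4C_1$, and let $q_*=Q$ if there is none. Since $y_q\to0$, we can iterate (3.3) from infinity. For $q\ge q_*$ this yields

$$
y_q\le\sigma\prod_{p>q_*}(1+C_1\kappa_p)\le\sigma\exp\Big(C_1\sum_p\min(4C_1,2R\beta_p)\Big)\le CR\sigma,
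$$

where we used $\beta_p\le2^{-p^3}$.

For $Q<q\le q_*$, inequality (3.4) applies and gives $y_q\le\frac14(y_{q-1}+y_{q+1}+\sigma)$. The maximum of $y_q$ on this range is therefore at most $\max(y_Q,y_{q_*+1},\sigma)$.

Thus $y_q\le CR\sigma$ for all $q\ge Q$, and so $\|\Pi u_q\|/\Gamma_q\le CR^{-1}\mathcal S$. We conclude by summing over $\Pi$. ∎

*Proof of Theorem 2.2.* Let $\mathcal N=\sup_{q\ge Q}\|u_q\|/\Gamma_q$, which is finite. By (3.2) and Lemma 3.1,

$$
\mathcal N\le C\,\mathcal N\sup_{q>Q}\varepsilon_q^{1/2}+C/\Gamma_Q .
$$

Choose $Q$, independently of $\lambda$, so that the first term is at most $\mathcal N/2$. For $q>Q$ we obtain

$$
\|u_q\|\le 2C\,\Gamma_q/\Gamma_Q\le 2C/(\lambda\beta_{Q+1}).
$$

Letting $\lambda\to\infty$ shows that $W$ vanishes near $s=0$. By the transport bounds of Section 3.1, it remains zero through the finitely many other turns. ∎

## 4 The Game with Noise

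We now fix $\nu>0$ and group the turns into blocks. A block amplifies a family of very small waves, whose interactions create waves of lower frequency. The noise then removes the first family, and the second enters the next block. We start this process at an arbitrarily distant block and pass to the limit.

### 4.1 Problem of the active player

Our solutions depend on $m$ through $y=(z_1,z_2,\mu_1,\mu_2)$, where $z_j=\overline m_j$ and $\mu_j$ is the image of $m_j$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$.

The weight $\varpi(K)=\exp(\log^2(e+|K|))$ is submultiplicative and grows faster than any power. Hence the norm

$$
\|\phi\|_{\mathcal H_0}^2=\sum_{K\in\mathbb Z}(1+K^2)\varpi(K)^2|\hat\phi(K)|^2
$$

defines an algebra $\mathcal H_0\subset C^\infty(\mathbb T)$. Let $\mathcal H$ be the Hilbert space of functions with mean zero and derivative in $\mathcal H_0$. We regard $\mathcal K=\mathbb R^2\times\mathcal P(\mathbb T)^2$ as a convex subset of $Y=\mathbb R^2\times\mathcal H^*\times\mathcal H^*$. It is compact modulo $2\pi$ in $z$. The heat flow $P_\tau(z,\mu)=(z,e^{\nu\tau\partial_x^2}\mu)$ is a linear contraction of $Y$ that preserves $\mathcal K$.

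A function on $\mathcal K$ is called *regular* if it is $2\pi$-periodic in $z$ and has a $C^\infty$ extension to a neighbourhood of $\mathcal K$. Its Fréchet derivatives on $\mathcal K$ do not depend on the extension, since $\mathcal K-\mathcal K$ spans a dense subspace. We allow parameters $\epsilon\in[-1,1]^2$, treated as additional coordinates that $P_\tau$ leaves fixed. For $0<\rho\le1$, set

$$
\|F\|_{n,\rho}=\sum_{l=0}^n\frac{\rho^l}{l!}\sup_{\mathcal K}\|D^lF\| .
$$

These norms are submultiplicative. With $\Lambda=n/\rho$, they satisfy

$$
\|DF\|_{n-1,\rho}\le\Lambda\|F\|_{n,\rho}.
\tag{4.1}
$$

Suppose that $P_\tau+g$ maps $\mathcal K$ into itself and $\|g\|_{n-1,\rho}\le1/\Lambda$. The Faà di Bruno formula then gives

$$
\|F\circ(P_\tau+g)\|_{n-1,\rho}\le\|F\|_{n-1,\,\rho(1+1/n)}\le e\|F\|_{n-1,\rho}.
\tag{4.2}
$$

Between turns, the solution is obtained by composition with $P_\tau$, so its norms do not increase. A turn costs one derivative.

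**Lemma 4.1.** *There are $c_0\in(0,1)$ and $C_0\ge1$, depending only on $\nu$ and $\chi$, with the following property. Let $n\ge2$, and let $F=(F_1,F_2)$ be regular with $\|F\|_{n,\rho}\le c_0\Lambda^{-2}$. On any turn $q$, system (2.2) has a solution with $W(s_q)=F$, regular at each time, such that*

$$
\|W(s)\|_{n-1,\rho}\le C_0\Lambda\|F\|_{n,\rho}.
$$

*For every $l$, the derivatives of $W(s)$ up to order $l$ are bounded in terms of $l$ and of bounds for the derivatives of $F$ up to order $l+1$.*

*Proof.* Let $i$ be the active player, so that $b_{i'}=0$. We first treat linear data. For small $p=(a_1,a_2,\phi_1^0,\phi_2^0)\in Y^*$, solve

$$
\partial_s\phi_j=\nu\partial_x^2\phi_j-\tfrac12b_j(a_j+\partial_x\phi_j)^2,\qquad\phi_j(s_q)=\phi_j^0 .
$$

The space $\mathcal H_0$ is an algebra, and the heat semigroup gains one derivative at the cost $C\tau^{-1/2}$. Duhamel's formula and the contraction principle thus give a solution that is bounded and holomorphic in $p$ on a fixed complex ball. Write

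$$
S(s,p,y)=a\cdot z+\sum_j\int\phi_j(s)\,d\mu_j=\langle p,P_{s-s_q}y\rangle+\mathcal R(s,p,\mu).
$$

The remainder $\mathcal R$ is affine in $\mu$, holomorphic in $p$, and $O(|p|^2)$. For fixed $p$, the function $S$ solves the first equation of (2.2).

Put $E=\partial_pS=P_{s-s_q}y+\partial_p\mathcal R$. For real $p$, the derivatives of $a_jx+\phi_j$ with respect to $p$ solve the Kolmogorov equation with drift $-b_j(a_j+\partial_x\phi_j)$. By duality, $E(s,p,y)$ is the state reached from $y$ under this drift when the remaining time has fallen from $s$ to $s_q$. In particular, $E\in\mathcal K$ when $y\in\mathcal K$.

For general data, determine $p=p(s,y)$ by

$$
p=D_yF_i(E(s,p,y)).
\tag{4.3}
$$

If $c_0$ is small, the right-hand side is a contraction of a small ball, with ratio at most $1/2$. By the implicit function theorem and compactness, $p$ is regular. Define

$$
W_i=F_i(E)-\langle p,E\rangle+S=F_i(E)+\mathcal R-\langle p,\partial_p\mathcal R\rangle,\qquad
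W_{i'}=F_{i'}(E)+\partial_{a_i}\mathcal R .
\tag{4.4}
$$

The expression $F_i(E)-\langle p,E\rangle+S$ is stationary in $(p,E)$. So $W_i$ has the same first derivatives in $(s,y)$ as $S$, and it solves the first equation of (2.2). In particular, $D_iW_i=a_i+\partial_x\phi_i$.

For fixed $p$, the endpoint $E$ is constant along the trajectory described above. By uniqueness in (4.3), $p(s,y)$ is constant along it as well. Hence $z_i+W_{i'}$, which is a function of $E$, is constant along the trajectory. This is the second equation of (2.2).

For the estimate, we use the norm $\|\cdot\|_{n-1,\rho}$ unless indicated. By submultiplicativity, $\|\mathcal R\|+\|\partial_p\mathcal R\|\le C\|p\|$ when $\|p\|$ is small. Suppose that $\|p\|\le3\Lambda\|F\|_{n,\rho}$. For small $c_0$ we then have $\|\partial_p\mathcal R\|\le1/\Lambda$, and (4.1)–(4.3) improve the bound to $\|p\|\le e\Lambda\|F\|_{n,\rho}$. Continuity along the data $\vartheta F$, $0\le\vartheta\le1$, shows that this bound does hold. The estimate for $W$ follows from (4.2) and (4.4). The last assertion follows by differentiating (4.3) and (4.4). ∎

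We always use this solution. It is constructed separately for each value of the parameters and depends smoothly on them. Adding constants to $F$ adds the same constants to $W$.

### 4.2 Waves and their interactions

For large $k$, define

$$
q_k=k!,\quad M_k=q_k-q_{k-1},\quad \tau_k=s_{q_k},\quad
\theta_k=\lceil e^{q_k^4}\rceil,\quad K_k=q_k^3\tau_{k-1}^{-1/2},\quad L_k=M_kq_k^4 .
$$

The number $K_k$ is an integer. *Block $k$* is the interval $[\tau_k,\tau_{k-1}]$. It contains $M_k$ turns, the first played by player 2 and the last by player 1. They are over by time $2^{-2q_{k-1}}\tau_{k-1}$, and we call the rest of the block its *pause*.

Within block $k$ we write $L=L_{k-1}$, $J=k^5$ and $\Theta=5J\theta_k$. Then

$$
L\sim q_{k-1}^5,\qquad L_k\sim k^5L,\qquad\log\theta_k=o(L),\qquad\log^2K_k=o(L),
$$

and $\log(1/\beta_q)=O(q_k^3)$ for the turns of the block. Consequently,

$$
\Theta^{M_k}=e^{L_k+o(L)},\qquad(\beta_{q_k}\theta_k)^{M_k}=e^{L_k+o(L)},\qquad\beta_{q_k}\theta_{k-1}\ge1 .
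\tag{4.5}
$$

All asymptotics are as $k\to\infty$, with $\nu$ and $\chi$ fixed, uniformly in the other choices made below. We use only blocks $k\ge k_0$. Here $k_0$ is large enough for all the resulting inequalities to hold, and $\tau_{k_0-1}<T$.

Let $\omega_k=(\theta_k,K_k)$ and

$$
\Omega_{k_0-1}=\emptyset,\qquad\Omega_k=\{\omega_k\}\cup(\omega_k+\Omega_{k-1}).
$$

We call $\omega_k$ the *carrier* and the other elements of $\Omega_k$ the *sidebands*. Each $(\theta,K)\in\Omega_k$ satisfies $\theta_k\le\theta\le2\theta_k$ and $K_k\le K\le2K_k$.

**Waves.** For $\omega=(\theta,K)$ and $j\in\{1,2\}$, put $\psi=\theta(z_j-z_{j'})+Kx$. The *wave* of type $j$, frequency $\omega$ and vector $(u,\tilde u)\in\mathbb R^2$ is the pair

$$
W_j=u\int\cos\psi\,d\mu_j,\qquad W_{j'}=\tilde u\int\sin\psi\,d\mu_j .
$$

It solves $\mathcal LW=0$ when

$$
\dot u=-\nu K^2u+b_{j'}\theta\,\tilde u,\qquad
\dot{\tilde u}=-\nu K^2\tilde u+b_j(\theta+K)u .
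\tag{4.6}
$$

For $\omega\in\Omega_k$, the damping factor accumulated in block $k$ before the pause is $1-o(1)$. For $\omega\in\Omega_{k-1}$, the same is true over the whole block.

**Expansion.** Let $w$ be a sum of waves with frequencies in $\Omega_k$. On block $k$, define $W^{(l)}$ for $1\le l\le J$ by

$$
\mathcal LW^{(l)}=\sum_{h=1}^{l-1}\mathcal B(W^{(h)},W^{(l-h)}),\qquad W^{(1)}(\tau_k)=w,\qquad W^{(l)}(\tau_k)=0\quad(l\ge2).
\tag{4.7}
$$

These linear problems have at most one solution. Indeed, they are triangular on each turn, and $\partial_s-\mathcal A$ is a derivative along the heat flow.

To solve them, let $e^j_\omega=\int e^{\mathrm i\psi}d\mu_j$. A *monomial of order $l$* is a product of such factors whose frequencies are sums of elements of $\pm\Omega_k$, with $l$ elements used in total. Monomials obey two rules.

- A monomial is an eigenfunction of $\mathcal A$, with eigenvalue $-\nu\sum K^2$, the sum running over its factors. It is also an eigenfunction of each $X_j$, with eigenvalue of modulus at most $4l\theta_k$.
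- For monomials of orders $l$ and $h$, the form $\mathcal Q_j$ gives a combination of their product and of the monomials obtained from this product by *merging* two factors $e^j_\omega,e^j_{\omega'}$, one from each, into $e^j_{\omega+\omega'}$. The moduli of the coefficients sum to at most $16lh\theta_k^2$.

Hence $W^{(l)}$ is a combination of monomials of order $l$. Let $|W^{(l)}|$ be the sum of the moduli of its coefficients, and let $N_l(p)$ be the supremum of this quantity during the first $p$ turns. Then $N_1(p)\le\Theta^p|w|$, and for $l\ge2$ Duhamel's formula gives

$$
N_l(p)\le\sum_{p'\le p}\Theta^{p-p'+3}\sum_{h=1}^{l-1}N_h(p')N_{l-h}(p').
$$

Since $M_kJ\le\Theta^2$, induction on $l$ yields $N_l(p)\le\Theta^{-5}(\Theta^{p+5}|w|)^l$. Throughout the block, therefore,

$$
|W^{(l)}|\le\big(e^{L_k+o(L)}|w|\big)^l .
\tag{4.8}
$$

The frequency of each factor is an integer multiple of $\omega_k$ plus a signed sum of elements of $\Omega_{k-1}$. Call a monomial *slow* if all these integers vanish, and *fast* otherwise. A fast monomial has a factor with $|K|\ge K_k-2JK_{k-1}\ge K_k/2$. The pause lasts at least $\tau_{k-1}/2$, so it multiplies every fast monomial by at most

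$$
e^{-\nu q_k^6/8}.
\tag{4.9}
$$

This is the decisive use of the noise.

There is no slow monomial of order one. At order two, slow monomials arise only from merging, and we now compute them. A nonzero vector $(u,\tilde u)$ is *admissible for type $j$* if its entries are nonnegative and, when $j=2$, also $\tilde u\le u$. A *direction* is an admissible vector of maximum norm one.

**Lemma 4.2.** *Consider at time $\tau_k$ a carrier of type $j$ with vector $a_cd_c$, where $a_c\in\mathbb R$ and $d_c$ is a direction. At time $\tau_{k-1}$, its contributions to the slow part of $W^{(2)}$ are as follows.*

*(i) With itself, it produces the constant $-\kappa a_c^2$ in component $j$, and zero in component $j'$.*

*(ii) With a sideband of type $j$, frequency $\omega_k+\omega$ and vector $a_bd_b$, where $d_b$ is a direction, it produces the wave of type $j$, frequency $\omega$ and vector $-a_ca_bg$. The vector $g$ is admissible.*

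*The quantities $\kappa$ and $g$ do not depend on $a_c,a_b$. Both $\kappa$ and $|g|$ equal $e^{2L_k+o(L)}$.*

*Proof.* By bilinearity we may take $a_c=a_b=1$. Let $(u_c,\tilde u_c)$ and $(u_b,\tilde u_b)$ solve (4.6). Merging occurs only during the turns of player $j$. The merged sources for $W_j$ and $W_{j'}$ are respectively

$$
-\frac{b_j}2\int\Big(\sum Ku\sin\psi\Big)^2d\mu_j,\qquad
b_j\int\Big(\sum Ku\sin\psi\Big)\Big(\sum K\tilde u\cos\psi\Big)d\mu_j ,
$$

where the sums run over the two waves. Keeping the difference frequencies gives (i), with $\kappa=\frac14K_k^2\int b_ju_c^2\,ds$. It also gives a source of frequency $\omega=(\theta,K)$ with vector

$$
-\tfrac12b_jK_k(K_k+K)\,\big(u_cu_b,\ u_c\tilde u_b-u_b\tilde u_c\big).
\tag{4.10}
$$

System (4.6) preserves nonnegative entries. At the start of each turn of player $j$, the ratios $r_c=\tilde u_c/u_c$ and $r_b=\tilde u_b/u_b$ lie in $[0,1]$. For the first turn of the block, this is admissibility. Otherwise it follows from the preceding turn of $j'$ and (4.5).

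During a turn $q$ of player $j$, the difference of these ratios increases at rate $b_j(\theta+K)$. So does the ratio for a wave of frequency $\omega$. Once propagated to the end of the turn, the source (4.10) is therefore a nonpositive multiple of

$$
\big(1,\ r_b-r_c+\beta_q(\theta+K)\big).
$$

By (4.5), this vector has nonnegative entries. Hence the contributions to $g$ do not cancel. When $j=2$, the last turn is played by $j'$, which gives the remaining condition for admissibility.

For the lower bounds, we ignore the damping factors $1-o(1)$. The entry modified by the first turn is at least 1 at the end of that turn. At the end of each later turn, the modified entry is at least $\beta_{q_k}\theta_k$ times the previously modified one. During the last turn of player $j$ we thus have

$$
u_c,u_b\ge(\beta_{q_k}\theta_k)^{M_k-3}=e^{L_k+o(L)} .
$$

This turn alone gives the lower bounds on $\kappa$ and $|g|$. The upper bounds follow from (4.8). ∎

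### 4.3 The cascade

Fix $k_1\ge k_0$ and $\lambda\in[1,4]^2$. For $k_0\le k\le k_1$, we define $w_k$ as the sum over $j=1,2$ and $\omega\in\Omega_k$ of the waves with vectors $a^j_\omega d^j_\omega$, chosen as follows. We also set $w_{k_0-1}=0$.

The directions are chosen by decreasing $k$. At level $k_1$, all of them are $(1,0)$. Given those at level $k$, Lemma 4.2 provides numbers $\kappa^j_k$ and vectors $g^j_\omega$ for $\omega\in\Omega_{k-1}$. We set $d^j_\omega=g^j_\omega/|g^j_\omega|$.

The amplitudes are then chosen by increasing $k$:

$$
a^j_{\omega_k}=\big(\lambda_je^{-0.8L_{k-1}}/\kappa^j_k\big)^{1/2},\qquad
a^j_{\omega_k+\omega}=-\frac{a^j_\omega}{a^j_{\omega_k}|g^j_\omega|}.
\tag{4.11}
$$

By induction, all amplitudes at level $k$ have modulus at most $e^{-L_k}$. More precisely,

$$
a^j_{\omega_k}=e^{-L_k-0.4L+o(L)},\qquad|a^j_{\omega_k+\omega}|\le e^{-L_k-0.6L+o(L)} .
\tag{4.12}
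$$

Write $\|\cdot\|_{[k]}=\|\cdot\|_{2q_k,1/\theta_k}$.

**Lemma 4.3.** *Suppose that $W(\tau_k)=c+w_k+r$, where $c\in\mathbb R^2$ and $r$ is regular with $\|r\|_{[k]}\le e^{-1.1L_k}$. Then the solution exists on block $k$, and there*

$$
\|W(s)-c\|_{q_k-1,1/\theta_k}\le e^{-0.3L}.
\tag{4.13}
$$

*At the end of the block,*

$$
W(\tau_{k-1})=c-e^{-0.8L}\lambda+w_{k-1}+r',\qquad\|r'\|_{[k-1]}\le e^{-1.1L}.
$$

*If $k=k_0$, then $r'$ is within $e^{-3L}$ of a constant in the same norm.*

*Proof.* We may take $c=0$. We have

$$
\|e^j_{(\theta,K)}\|_{n,\rho}\le Ce^{2\rho|\theta|}(1+K^2)\varpi(K).
$$

A monomial of order $l\le J$ therefore has norm at most $e^{l\,o(L)}$ for $\rho=1/\theta_k$. If it is slow, the same bound holds for $\rho=1/\theta_{k-1}$.

Let $\Lambda=2q_k\theta_k$ and $\eta=\frac14c_0\Lambda^{-2}(C_0\Lambda)^{-M_k}=e^{-L_k+o(L)}$. Put

$$
\alpha_1=\|w_k\|_{[k]}/\eta\le e^{-0.4L+o(L)},\qquad
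\alpha_2=e^{-1.1L_k}/\eta=e^{-0.1L_k+o(L)} .
$$

As a function of $(\epsilon,y)$, the datum $\epsilon_1w_k/\alpha_1+\epsilon_2r/\alpha_2$ has norm at most $4\eta$. Lemma 4.1 thus applies to all $M_k$ turns. The resulting family $W_\epsilon$ has norm $\|\cdot\|_{q_k,1/\theta_k}$ at most 1 throughout the block.

This family vanishes at $\epsilon=0$, and it is the required solution at $\epsilon=(\alpha_1,\alpha_2)$. By (4.1), the left-hand side of (4.13) is at most $\Lambda(\alpha_1+\alpha_2)$. This proves (4.13).

The Taylor terms $\alpha_1^l\partial_{\epsilon_1}^lW_\epsilon/l!$ at $\epsilon=0$ solve (4.7) with $w=w_k$. Since $q_k-J-1\ge2q_{k-1}$, Taylor's formula and (4.1) give

$$
\Big\|W-\sum_{l=1}^JW^{(l)}\Big\|_{2q_{k-1},1/\theta_k}\le(\Lambda\alpha_1)^{J+1}+\Lambda\alpha_2\le e^{-(0.1-o(1))k^5L}.
$$

Passing from this norm to $\|\cdot\|_{[k-1]}$ costs a factor of at most $\theta_k^{2q_{k-1}}=e^{(2+o(1))k^4L}$. We combine this with (4.8) and (4.9). At time $\tau_{k-1}$, the Taylor remainder and all the fast monomials together have norm $\|\cdot\|_{[k-1]}$ at most $e^{-3L}$.

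It remains to examine the slow monomials. By (4.8) and (4.12), those of order at least three contribute at most $e^{-1.2L+o(L)}$. Those of order two formed from two sidebands satisfy the same bound, by (4.8) applied to the sidebands alone. Waves of different types do not merge. The remaining terms are those of Lemma 4.2, and by (4.11) their sum is exactly $-e^{-0.8L}\lambda+w_{k-1}$.

Finally, if $k=k_0$, there are no sidebands, so every slow monomial is constant. ∎

### 4.4 Passage to the limit

*Proof of Theorem 2.3.* Start from $W(\tau_{k_1})=w_{k_1}$ and apply Lemma 4.3 for $k=k_1,\dots,k_0$. Now let $L=L_{k_0-1}$ and $\gamma=e^{-0.8L}$. At time $\tau_{k_0-1}$, the solution is the sum of a constant $-\gamma(\lambda+o(1))$ and a remainder of norm at most $e^{-3L}$. Here $o(1)$ refers to $k_0\to\infty$.

At most $q_{k_0-1}$ turns remain. By Lemma 4.1, they multiply the norm of the remainder by at most $e^{(1+o(1))L}$, and the smallness condition of that lemma holds throughout. We obtain a solution $W^{k_1,\lambda}$ on $[\tau_{k_1},T]$ with

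$$
|W_j^{k_1,\lambda}(T,m)+\gamma\lambda_j|\le\gamma/4\qquad\text{for all }m\text{ and }j=1,2 .
\tag{4.14}
$$

This solution depends continuously on $\lambda$. By (4.14), the map

$$
\lambda\mapsto\lambda+\gamma^{-1}\big(W^{k_1,\lambda}(T,m^0)+(\gamma_1,\gamma_2)\big)
$$

sends $[1,4]^2$ into itself. We choose a fixed point by Brouwer's theorem and denote the corresponding solution by $W^{k_1}$. Then $W_j^{k_1}(T,m^0)=-\gamma_j$.

We next obtain bounds independent of $k_1$. The constant $c$ at the start of block $k$ is $O(e^{-0.8L_k})$. For fixed $l$ and large $k$, (4.13) therefore gives

$$
\sup_{\mathcal K}\|D^lW^{k_1}(s)\|\le C\,l!\,\theta_k^le^{-0.3L_{k-1}}\qquad\text{on block }k .
\tag{4.15}
$$

The right-hand side tends to zero as $k\to\infty$. Moreover, at time $\tau_k$ we control $2q_k$ derivatives uniformly in $k_1\ge k$, and at most $q_k$ turns remain. The last assertion of Lemma 4.1 thus bounds $q_k$ derivatives on $[\tau_k,T]$. Since $k$ is arbitrary, every Fréchet derivative is bounded uniformly in $s$ and in large $k_1$.

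The derivatives $D_{j_1}\cdots D_{j_l}W$ are obtained by evaluating $D^lW$ on vectors of the following form: the $z_j$ component is 1, the $\mu_j$ component is the functional $\phi\mapsto\phi'(x)$, and the others vanish. These vectors are smooth periodic functions of $x$ with values in $Y$. Hence all the derivatives of Section 1.2 in the measure and space variables are uniformly bounded. The equation then bounds all time derivatives, by induction.

For each $\tau>0$, these derivatives are equicontinuous functions on the compact sets $[\tau,T]\times\mathbb T^2\times\mathcal P(\mathbb T)^2\times\mathbb T^l$. A diagonal subsequence therefore converges, with all its derivatives, to a solution $W$ on $(0,T]$.

By (4.15) and the equation, $W$ and all its derivatives tend uniformly to zero as $s\to0$. Thus $V(t,m)=V^0(m)+W(T-t,m)$ is a smooth solution of (2.1) on $[0,T]$. It takes the prescribed values at $(0,m^0)$, and (4.14) gives $V_j(0,\cdot)\le V_j^0-3\gamma/4$. ∎

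## 5 Special Cases

We close with three simpler versions of the game. For $\nu>0$, each of them misses the equilibria of Theorem 2.3.

**Controls depending on the individual state only.** Suppose that $v_i=v_i(t,x)$, as in [2, Section 5.1]. Then $m_{i'}$ does not depend on $v_i$, so a best response has zero effort. The only equilibrium costs are $V_i^0(m^0)$.

**Solutions depending on the means only.** If a smooth solution of (2.1) depends only on $(t,\overline m_1,\overline m_2)$, then $\mathcal AV=0$. It therefore solves the system with $\nu=0$, and it equals $V^0$ by Theorem 2.2.

**Finite populations.** Let each coalition consist of $N$ agents with independent noises, observe all states, and minimize its average cost. After subtraction of $V^0$, the Nash system is (2.2) with the operators (3.1) and $\mathcal A=\nu\Delta$. For a classical solution with $W$ and $\nabla W$ bounded, Duhamel's formula gives

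$$
\|\nabla W(s)\|_\infty\le C\int_0^s(s-\sigma)^{-1/2}\|\nabla W(\sigma)\|_\infty\,d\sigma .
$$

Hence $\nabla W=0$, and then $W=0$, for every $N$. None of the solutions of Theorem 2.3 is a limit of such finite-population values. This contrasts with mean field games, where a sufficiently smooth solution of the master equation identifies the limit of the Nash system [7].
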